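\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Metric Conservation of Sparse Random Matrices\\ using a Smoothed Minimal Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized algorithms for matrix decomposition need a random matrix that shrinks no vector of a
given subspace by much. Aizenbud and Averbuch showed that an i.i.d.\ sub-Gaussian matrix, whose
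entries are non-zero with probability $p$, has this property on a subspace of dimension $r$ once
it has on the order of $\log(1/p)(r+p^{-3})$ rows. We give a proof of about one page. Its
ingredients are the variance of a quadratic form, the Sherman--Morrison formula and Markov's
inequality. The proof also gives more: on the order of $r+p^{-2}$ rows suffice, the lower bound
does not deteriorate as $p\to0$, and only four moments are needed.
\end{abstract}

\section{Introduction}

A random linear map into a space of low dimension nearly preserves the lengths of finitely many
given vectors \cite{JL}. Low rank approximation algorithms rely on a similar statement for all
the vectors of a subspace. The essential half of this statement is the lower bound
\cite{HMT,CEMT}. Sparse maps are cheap to apply, but the lower bound is harder to prove for them,
since a sparse vector is missed by most of the rows.

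Let $\Omega$ be a $k\times n$ matrix whose entries are i.i.d., centered, sub-Gaussian, of
variance one, and non-zero with probability $p$ (Definition \ref{def:sparse}). The main theorem of
Aizenbud and Averbuch \cite[Theorem 3.5]{AA} states that there are constants $D$ and $M$ such
that, for every subspace $U\subset\R^n$ of dimension $r$ and for $\eta$ at most of order
$\sqrt p$,
\begin{equation}\label{eq:AA}
k>D\log\Big(\frac1p\Big)\Big(r+\frac1{p^3}\Big)
\quad\Longrightarrow\quad
\P\Big(\min_{x\in U,\,\|x\|_2=1}\|\Omega x\|_2\le M\eta\sqrt k\Big)\ll1 .
\end{equation}
Their proof separates compressible from incompressible vectors, treats the two classes by the
Paley--Zygmund and Berry--Esseen inequalities, and builds a net for each. A further net argument
bounds $\Omega$ from above on $U$.

Three other lines of work bear on \eqref{eq:AA}.
1.~There are short lower bounds for the smallest singular value of a matrix with independent rows
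\cite{SV,KM,Oliveira,Yaskov}. Their hypotheses concern one-dimensional marginals, and do not
distinguish a sparse row from a row that vanishes entirely with probability $1-p$. They therefore
require $k$ of order $r/p$.
2.~Trace inequalities handle sparse sign matrices with $k$ of order $r\log r$ \cite{Cohen}.
Neither of these two sizes gives \eqref{eq:AA}, which for $p=1/\log r$ allows $k$ of order
$r\log\log r$.
3.~The size $k=\mathcal O(r)$ was reached for several sparse models by Chenakkod, Derezi\'nski,
Dong and Rudelson \cite{CDDR}, through the universality theory of \cite{BvH}; by Tropp
\cite{Tropp}, through a Gaussian comparison that rests on Stahl's theorem (formerly the BMV
conjecture); and by Heidary \cite{Heidary}, through an operator model for high trace moments.
These results allow much sparser matrices than \eqref{eq:AA} or the present paper do, and their
proofs are considerably longer.

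Here we prove \eqref{eq:AA} by adding the rows of $\Omega$ one at a time and following a single
number, a smoothed minimal eigenvalue of the Gram matrix. On average, each row raises this number
by almost $1$. The argument uses no nets, no classification of vectors, no comparison with a
Gaussian and no upper bound on $\Omega$.

Following a resolvent through rank one updates is the barrier method of Batson, Spielman and
Srivastava \cite{BSS}, which Srivastava and Vershynin \cite{SV} brought to random matrices. The
particular smoothing used here is also known. It is the dual form of the $\ell_{1/2}$ regularizer
of Allen-Zhu, Liao and Orecchia \cite{ALO}, and Lemma \ref{lem:update} is a form of their regret
bound (see also \cite[Lemma 2.5]{ALSW} and \cite{PV}). Lau and Zhou \cite{LZ} combined that bound
with a martingale inequality for spectral rounding. Among random matrix arguments, the closest is
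that of Webb and Lynch-Davies \cite{WL}. Building on \cite{CT}, they control both the trace and
the Frobenius norm of the resolvent by shifting a barrier and then correcting it. Their lower
bound needs $k>K^2r$, where $K$ is the sub-Gaussian norm of a row, so it does not give
\eqref{eq:AA}. Our contribution is the observation that the $\ell_{1/2}$ smoothing fixes the
Frobenius norm of the resolvent by itself, and that for independent entries this norm is all that
the large fourth moment multiplies. As a result, $r/p$ is replaced by $r+\sqrt r/p$.

We write $M_{k\times n}$ for the real $k\times n$ matrices, $B^*$ for the transpose and
$B^\dagger$ for the pseudo-inverse. The Euclidean and spectral norms are denoted by
$\|\cdot\|_2$, and the Frobenius norm by $\|\cdot\|_F$.

Section \ref{sec:prelim} contains two elementary lemmas. Section \ref{sec:main} proves the
theorem. Section \ref{sec:decomp} recovers from it the error bound for the randomized SVD
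of \cite{AA}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sparse Random Matrices}

\begin{definition}\label{def:sparse}
Let $0<p\le1$, and let $Z$ be a random variable with $\E Z=0$, $\E Z^2=1$ and $\E Z^4<\infty$.
A random matrix is called $p$-sparse if its entries are independent copies of
$X=\delta Z/\sqrt p$, where $\delta\in\{0,1\}$ is independent of $Z$ and $\P(\delta=1)=p$. We set
\[
z=\max\{3,\E Z^4\},\qquad \kappa=z/p .
\]
\end{definition}

This is the model of \cite{AA}, where $Z$ is in addition sub-Gaussian and the constants depend on
its law. Until Section \ref{sec:decomp} we use only that $\E X=0$, $\E X^2=1$, $\E X^4\le\kappa$
and $\kappa\ge3$. The following computation is classical.

\begin{lemma}[Variance of a quadratic form]\label{lem:var}
Let $\omega^*$ be a row of a $p$-sparse matrix with $n$ columns, let $V\in M_{n\times r}$ have
orthonormal columns, and let $y=V^*\omega$. Then, for every symmetric $B\in M_{r\times r}$,
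\[
\E\,y^*By=\tr B,\qquad \Var(y^*By)\le(\kappa-1)\|B\|_F^2 .
\]
\end{lemma}

\begin{proof}
The matrix $G=VBV^*$ has the same trace and Frobenius norm as $B$, and
\[
y^*By-\tr B=\sum_i G_{ii}(\omega_i^2-1)+2\sum_{i<j}G_{ij}\,\omega_i\omega_j .
\]
The terms on the right are centered and pairwise uncorrelated. Hence the variance is at most
$(\kappa-1)\sum_iG_{ii}^2+2\sum_{i\ne j}G_{ij}^2\le(\kappa-1)\|G\|_F^2$.
\end{proof}

\subsection{The Smoothed Minimal Eigenvalue}

\begin{definition}\label{def:phi}
Fix $t>0$. For a symmetric $H\in M_{r\times r}$, let
\[
\Phi(H)=\max_{\ell<\lmin(H)}\Big(\ell-t^2\tr\big[(H-\ell I)^{-1}\big]\Big).
\]
\end{definition}

The maximum is attained, since the expression tends to $-\infty$ at both ends of the interval.
Directly from the definition,
\begin{equation}\label{eq:ends}
\Phi(H)\le\lmin(H),\qquad \Phi(0)=\max_{\ell<0}\big(\ell+t^2r/\ell\big)=-2t\sqrt r .
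\end{equation}

\begin{lemma}[Rank one update]\label{lem:update}
For every symmetric $H\in M_{r\times r}$ there is a positive definite matrix $W$ with
$\|W\|_F=1$ such that, for all $y\in\R^r$,
\[
\Phi(H+yy^*)-\Phi(H)\ge\frac{y^*W^2y}{1+y^*Wy/t}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ attain the maximum for $H$, and put $R=(H-\ell I)^{-1}$ and $W=tR$. The derivative in
$\ell$ vanishes there, so $1=t^2\tr R^2=\|W\|_F^2$. Since $\lmin(H+yy^*)\ge\lmin(H)$, the same
$\ell$ is admissible for $H+yy^*$. By the Sherman--Morrison formula,
$(H+yy^*-\ell I)^{-1}=R-Ryy^*R/(1+y^*Ry)$. Therefore,
\[
\Phi(H+yy^*)\ge \ell-t^2\tr R+\frac{t^2\,y^*R^2y}{1+y^*Ry}
=\Phi(H)+\frac{y^*W^2y}{1+y^*Wy/t}.\qedhere
\]
\end{proof}

\section{Metric conservation of sparse random matrices}\label{sec:main}

We now bound a $p$-sparse matrix from below on a fixed subspace. Lemma \ref{lem:row} estimates
the gain in $\Phi$ from one random row, Theorem \ref{thm:main} accumulates the gains of $k$ rows,
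and Corollary \ref{cor:main} gives \eqref{eq:AA}. The statements depend on each other as follows:
\[
\text{L \ref{lem:var}},\ \text{L \ref{lem:update}}\ \longrightarrow\ \text{L \ref{lem:row}}
\ \longrightarrow\ \text{T \ref{thm:main}}\ \longrightarrow\ \text{C \ref{cor:main}}.
\]

\begin{lemma}[Gain from one row]\label{lem:row}
Let $y$ be as in Lemma \ref{lem:var}, and let $\mu=1-(\sqrt r+\kappa)/t$. Then, for every fixed
symmetric $H\in M_{r\times r}$ and every $\theta\ge0$,
\[
\E\,e^{-\theta\Phi(H+yy^*)}\le e^{-\theta\Phi(H)}\,e^{-\theta\mu+\theta^2\kappa/2}.
\]
\end{lemma}

\begin{proof}
Take $W$ from Lemma \ref{lem:update}, and put $a=y^*W^2y\ge0$ and $b=y^*Wy\ge0$. We have
$\|W\|_F=1$ and $\|W^2\|_F\le1$. By Lemma \ref{lem:var}, $\E a=1$, $\E b=\tr W\le\sqrt r$, and
both variances are at most $\kappa-1$. Thus, by the Cauchy--Schwarz inequality for the covariance,
\begin{equation}\label{eq:moments}
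\E a^2\le\kappa,\qquad \E\,ab\le\E a\,\E b+\sqrt{\Var(a)\Var(b)}\le\sqrt r+\kappa .
\end{equation}
By Lemma \ref{lem:update}, $\Phi$ increases by at least $d=a/(1+b/t)$. This number satisfies
$0\le d\le a$ and $d\ge a-ab/t$, so $\E d^2\le\kappa$ and $\E d\ge\mu$. As usual for the lower
tail of a non-negative variable \cite{Maurer}, we apply $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$,
and get
\[
\E\,e^{-\theta d}\le1-\theta\mu+\theta^2\kappa/2\le e^{-\theta\mu+\theta^2\kappa/2}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound on a subspace]\label{thm:main}
Let $\Omega\in M_{k\times n}$ be $p$-sparse, and let $U\subset\R^n$ be a subspace of dimension
$r\ge1$. Then, for every $s>0$,
\[
\P\Big(\min_{x\in U,\,\|x\|_2=1}\|\Omega x\|_2^2\le k-\sqrt{8k(r+\kappa\sqrt r)}-s\Big)
\le e^{-s^2/(2\kappa k)} .
\]
\end{theorem}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of $U$, and let $\omega_1^*,\dots,\omega_k^*$ be
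the rows of $\Omega$. Put $y_i=V^*\omega_i$ and $H_j=\sum_{i\le j}y_iy_i^*$, with $H_0=0$. Then
$H_k=(\Omega V)^*\Omega V$, so the minimum in the statement is $\lmin(H_k)$.

Since $y_j$ is independent of $H_{j-1}$, we may apply Lemma \ref{lem:row} conditionally on
$H_{j-1}$, for $j=k,\dots,1$. Together with Eq.~\eqref{eq:ends}, this gives
\[
\E\,e^{-\theta\lmin(H_k)}\le\E\,e^{-\theta\Phi(H_k)}
\le\exp\big(-\theta(k\mu-2t\sqrt r)+k\theta^2\kappa/2\big).
\]
By Markov's inequality with $\theta=s/(\kappa k)$,
\[
\P\big(\lmin(H_k)\le k\mu-2t\sqrt r-s\big)\le e^{-s^2/(2\kappa k)} .
\]
Finally, $k\mu-2t\sqrt r=k-k(\sqrt r+\kappa)/t-2t\sqrt r$, which equals
$k-\sqrt{8k(r+\kappa\sqrt r)}$ for the choice $t^2=k(\sqrt r+\kappa)/(2\sqrt r)$.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, if $k\ge32z\,(r+p^{-2})$, then
\[
\P\Big(\min_{x\in U,\,\|x\|_2=1}\|\Omega x\|_2\le\tfrac12\sqrt k\Big)\le e^{-pk/(32z)} .
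\]
\end{corollary}

\begin{proof}
We have $r+\kappa\sqrt r\le r+\frac z2(r+p^{-2})\le z(r+p^{-2})\le k/32$. Hence
$\sqrt{8k(r+\kappa\sqrt r)}\le k/2$. Take $s=k/4$.
\end{proof}

Corollary \ref{cor:main} contains \eqref{eq:AA}. Indeed, for $p\le1/2$ and any $D\ge47z$, the
hypothesis of \eqref{eq:AA} implies $k\ge32z(r+p^{-2})$. The conclusion then holds with $M=1/2$
for every $\eta\le1$, and not only for $\eta$ of order $\sqrt p$. The failure probability is at
most $e^{-pk/(32z)}\le e^{-D/(47z)}$, which is as small as desired for large $D$.

\begin{remark}
For $p>1/2$ the same deduction applies with $\log(1/p)$ replaced by $\log2$. Some such reading of
\eqref{eq:AA} is necessary: as $p\to1$ its literal hypothesis permits $k<r$, and then $\Omega$ has
a kernel in $U$.
\end{remark}

\begin{remark}
The exponent of order $pk$ is the one that appears in the proof in \cite{AA}. For $p\le1/2$ its
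order cannot be improved, because $U$ may contain a coordinate vector, and the corresponding
column of $\Omega$ vanishes with probability at least $(1-p)^k$.
\end{remark}

\section{Approximated decompositions}\label{sec:decomp}

The proof of the main theorem is complete. For completeness, we derive its consequences for low
rank approximation by the standard arguments \cite{HMT,AA,CEMT}. In this section $Z$ is
sub-Gaussian, $C_Z$ denotes constants that depend only on its law, and $\|\cdot\|$ stands for
either the spectral or the Frobenius norm. We fix $A\in M_{m\times n}$ and $1\le r<\min(m,n)$, and
let $A_r$ be the SVD of $A$ truncated to rank $r$. Thus $\|A-A_r\|_2=\sigma_{r+1}(A)$.

\subsection{Conservation of the image}

For a matrix $S$ that is injective on a non-zero subspace $U$, let
\[
\gamma(S,U)=\|S\|_2\Big/\min_{x\in U,\,\|x\|_2=1}\|Sx\|_2\ \ge1 .
\]
For the numerator we use a textbook bound \cite[Theorem 4.4.5]{Vershynin}: a $k\times n$ matrix
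with independent centered entries of $\psi_2$ norm at most $K$ has spectral norm at most
$CK(\sqrt k+\sqrt n+u)$ with probability at least $1-2e^{-u^2}$, where $C$ is absolute. Take
$K=\|Z\|_{\psi_2}/\sqrt p$ and $u=\sqrt{n+k}$. Under the hypothesis of Corollary \ref{cor:main},
we obtain
\begin{equation}\label{eq:gamma}
\gamma(\Omega,U)\le C_Z\sqrt{\frac{n+k}{pk}}
\qquad\text{with probability at least }1-3e^{-pk/(32z)} .
\end{equation}

\begin{lemma}\label{lem:proj}
Let $S$ be injective on $U$, let the columns of $V$ be an orthonormal basis of $U$, and let
$P=V(SV)^\dagger S$. Then $\|N-PN\|\le2\gamma(S,U)\,\|N-VV^*N\|$ for every matrix $N$ of
compatible size.
\end{lemma}

\begin{proof}
Since $PV=V$, we have $N-PN=(I-P)(N-VV^*N)$. Also, $\|I-P\|_2\le1+\gamma(S,U)\le2\gamma(S,U)$.
\end{proof}

\begin{theorem}[Metric conservation]\label{thm:image}
Let $U$ be spanned by the $r$ leading right singular vectors of $A$, and let $S$ be injective on
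$U$. If $Q$ has orthonormal columns and its image contains that of $AS^*$, then
\[
\|A-QQ^*A\|\le2\gamma(S,U)\,\|A-A_r\| .
\]
For a $p$-sparse $S$ with $k\ge32z(r+p^{-2})$ rows, the factor is bounded by Eq.~\eqref{eq:gamma}.
\end{theorem}

\begin{proof}
Let $V$ and $P$ be as in Lemma \ref{lem:proj}. The columns of $AP^*$ lie in the image of $AS^*$,
so $A-QQ^*A=(I-QQ^*)(A-AP^*)$. Apply Lemma \ref{lem:proj} to $N=A^*$, and note that $AVV^*=A_r$.
\end{proof}

\subsection{Randomized SVD}

Algorithm 4.1 of \cite{AA} draws three independent matrices: $p$-sparse matrices
$\Omega_1\in M_{k_1\times n}$ and $\Omega_2\in M_{k_2\times m}$, and a standard Gaussian matrix
$\Omega_1'\in M_{l\times k_1}$. It computes the factor $Q$ of a thin QR decomposition of
$A(\Omega_1'\Omega_1)^*$. Its output is the rank $r$ truncated SVD $\hat A_r$ of
$\hat A=Q(\Omega_2Q)^\dagger\Omega_2A$. The next statement gives \cite[Theorem 4.5]{AA}, with
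$l=\mathcal O(r)$ and $k_1,k_2=\mathcal O(r+p^{-2})$.

\begin{theorem}
Let $k_1\ge32z(r+p^{-2})$, $l\ge96(r+1)$ and $k_2\ge32z(l+p^{-2})$. Then
\[
\|A-\hat A_r\|\le\frac{C_Z}{p}\sqrt{\frac{(n+k_1)(k_1+l)(m+k_2)}{k_1\,l\,k_2}}\;\|A-A_r\|
\]
with failure probability at most $3\big(e^{-pk_1/(32z)}+e^{-l/96}+e^{-pk_2/(32z)}\big)$.
\end{theorem}

\begin{proof}
Let $U$ be as in Theorem \ref{thm:image}. We apply Eq.~\eqref{eq:gamma} to
\[
\gamma_1=\gamma(\Omega_1,U),\qquad \gamma_1'=\gamma(\Omega_1',\Omega_1U),\qquad
\gamma_2=\gamma(\Omega_2,\operatorname{Im}Q)
\]
in this order, each time conditioning on the preceding matrices. A Gaussian matrix is the case
$p=1$, $z=3$, and $\operatorname{Im}Q$ has dimension at most $l$. Hence all three bounds hold
outside an event of the stated probability. Since
$\gamma(\Omega_1'\Omega_1,U)\le\gamma_1\gamma_1'$, Lemma \ref{lem:proj} and Theorem
\ref{thm:image} give
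\[
\|A-\hat A\|\le2\gamma_2\|A-QQ^*A\|\le4\gamma_1\gamma_1'\gamma_2\|A-A_r\| .
\]
The matrix $\hat A_r$ is a best approximation of $\hat A$ of rank at most $r$, so
$\|\hat A-\hat A_r\|\le\|\hat A-A_r\|$. By the triangle inequality,
$\|A-\hat A_r\|\le2\|A-\hat A\|+\|A-A_r\|\le9\gamma_1\gamma_1'\gamma_2\|A-A_r\|$.
\end{proof}

\section*{Conclusion}

The theorem of Aizenbud and Averbuch follows from an estimate for a single row. The reason is
Eq.~\eqref{eq:moments}, in which the fourth moment $\kappa$ is added to $\sqrt r$ instead of
multiplying it. The resulting bound allows $k=\mathcal O(r)$ for all $p\ge r^{-1/2}$. It covers
the whole range of \cite{AA}, but does not reach the densities of order $(\log r)/r$ treated in
\cite{Tropp,Heidary}. We do not know whether another smoothing reaches them with an equally short
proof.

\end{document}
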